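# Removing local minima by noise model over-parameterization for open loop data with high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open loop, a Box-Jenkins noise model can have more parameters than necessary at no asymptotic cost to the plant estimate. The price is commonly taken to be a greater risk of local minima in the prediction error method. We examine this premise for the large-sample loss, with a stable scalar plant of known order $m$ and positive rational input and noise spectra. Suppose that the noise model order is at least $2m$ plus the orders of the true noise filter and of the input filter. We show that, above an explicit signal-to-noise ratio, every local minimum among the stable models is then global, and every other stationary point has a direction of negative curvature. At any signal-to-noise ratio, the loss at a local minimum exceeds the optimum by at most a factor determined by $m$ and the shapes of the two spectra. Examples show that the global result fails if either the order condition or the signal-to-noise condition is dropped. In particular, for any fixed noise model order, including the true one, there are a plant and an input for which a false minimum persists at all high signal-to-noise ratios.

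## 1 Introduction

For Box-Jenkins (BJ) models, the prediction error method (PEM) is the benchmark of accuracy [1]. However, its loss function is non-convex, and a local search may stop at a false (that is, non-global) local minimum.

The user must also select a noise model order. With open loop data, an excessive order does not harm the asymptotic accuracy of the plant estimate. Everitt, Galrinho and Hjalmarsson [2] argue that it does harm the optimization, because the extra parameters increase the exposure to local minima. They therefore estimate a high order ARX model by least squares and reduce it with the Steiglitz-McBride method. Other multi-step alternatives to PEM are given in [3–5].

We ask whether this premise is true. If the plant model is kept fixed and the noise model is enlarged, are false minima created or removed?

The classical uniqueness results do not settle the question. For BJ models, they cover plants with one pole, and output error models with white input [6]. A high signal-to-noise ratio (SNR) is a known remedy when the plant poles are built into the noise model [7–9], which is not the case for BJ models. We know of no earlier result on how the false minima of a BJ model depend on the noise model order.

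We obtain three kinds of results, all for open loop data, known plant order, and positive rational spectra. First, we give a finite noise model order and an SNR threshold above which the large-sample loss has no false minima among the stable models. Under these conditions, all sufficiently accurate local solutions of PEM in a compact set of stable models give plant estimates with the optimal asymptotic covariance. Second, for the same noise model orders, we bound the loss at every local minimum, uniformly in the SNR and in the plant of given order. Third, we construct examples showing that the noise model order must grow with the order of the *input* filter, even if the true noise is white.

## 2 Preliminaries

We write $z=q^{-1}$ for the delay. A polynomial is *monic* if its constant term is one, and *stable* if it has no zeros in $|z|\le1$. The space of real polynomials of degree at most $k$ with zero constant term is $\mathcal P_k$. The *order* of a filter is the larger of the degrees of its numerator and denominator.

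We let $X^*(z)=X(1/z)$. The mean of $X$ over the circle $|z|=r$ is $\langle X\rangle_r$, and $\langle X\rangle=\langle X\rangle_1$. For a polynomial $X=c\prod_{i=1}^n(z-\zeta_i)$, $\|X\|$ is the sum of the moduli of the coefficients, and
$$\mathcal M(X)=\exp\langle\log|X|\rangle=|c|\prod_{i=1}^n\max(1,|\zeta_i|)$$
is the Mahler measure. Expanding the product gives $\|X\|\le2^n\mathcal M(X)$. A monic stable polynomial has $\mathcal M(X)=1$.

**Assumption 2.1 (True system).** The scalar signals are stationary and satisfy
$$y_t=G^\circ u_t+H^\circ e_t,\qquad G^\circ=\frac{L^\circ}{F^\circ},\qquad H^\circ=\frac{C^\circ}{D^\circ}.$$
The polynomials $L^\circ\in\mathcal P_m$ and $F^\circ\in1+\mathcal P_m$ are coprime, at least one has degree $m\ge1$, and $F^\circ$ is stable. The polynomials $C^\circ$ and $D^\circ$ are monic and stable, of degree at most $n_h$.

**Assumption 2.2 (Input).** We have $u_t=F_uw_t$ with $F_u=C_u/D_u$, where $C_u$ and $D_u$ are monic and stable, of degree at most $n_u$. The sequence $\{w_t\}$ is i.i.d., with zero mean, variance $\lambda>0$, and finite fourth moment.

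**Assumption 2.3 (Noise).** The sequence $\{e_t\}$ is i.i.d. and independent of $\{w_t\}$, with zero mean, variance $\sigma^2>0$, and finite fourth moment.

The input spectrum, the noise spectrum, and their ratio are the rational functions
$$\Phi_u=\lambda F_uF_u^*,\qquad \Phi_v=\sigma^2H^\circ H^{\circ*},\qquad \nu=\Phi_v/\Phi_u .$$
By high SNR, we mean large $\lambda/\sigma^2$ with all filters fixed.

## 3 The Prediction Error Method

### 3.1 Box-Jenkins model

The plant model is $G=L/F$, with $L\in\mathcal P_m$ and $F\in1+\mathcal P_m$. The noise model is $H=C/D$, with $C\in1+\mathcal P_{m_c}$ and $D\in1+\mathcal P_{m_d}$. Their coefficients form the vectors $\theta$ and $\alpha$, respectively, and $\theta_\circ$ corresponds to the true plant. Let $\mathcal D$ be the open set of $(\theta,\alpha)$ for which $F$, $C$ and $D$ are stable.

PEM minimizes
$$V_N(\theta,\alpha)=\frac1N\sum_{t=1}^N\big[H^{-1}(y_t-Gu_t)\big]^2,$$
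computed with zero initial conditions. On $\mathcal D$, the large-sample loss is
$$V(\theta,\alpha)=\left\langle\frac{\Phi_\theta}{|H|^2}\right\rangle,\qquad \Phi_\theta=\Phi_v+|G^\circ-G|^2\Phi_u. \tag{1}$$

The plant error is $G^\circ-G=W/(FF^\circ)$, where
$$W=L^\circ F-LF^\circ=L^\circ(F-F^\circ)-F^\circ(L-L^\circ)\in\mathcal P_{2m}. \tag{2}$$
The map from $\theta-\theta_\circ$ to $W$ is linear, and it is injective by Assumption 2.1.

We call a point of $\mathcal D$ a *candidate minimum* if the gradient of $V$ is zero there and the Hessian is positive semidefinite. Every local minimum is a candidate minimum.

### 3.2 High order noise model

At a wrong plant, the noise model is fitted to $\Phi_\theta$ rather than to $\Phi_v$. We have
$$\Phi_\theta=\frac{\sigma^2|C^\circ D_uFF^\circ|^2+\lambda|WC_uD^\circ|^2}{|D^\circ D_uFF^\circ|^2}.$$
For stable $F$, spectral factorization of the numerator gives
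$$\Phi_\theta=\sigma_\theta^2\,|C_\theta/D_\theta|^2,\qquad \sigma_\theta^2=\exp\langle\log\Phi_\theta\rangle, \tag{3}$$
where $C_\theta$ and $D_\theta$ are monic and stable, of degree at most $2m+n_h+n_u$. By Jensen's inequality, $V(\theta,\alpha)\ge\sigma_\theta^2\ge\sigma^2$. This suggests the following choice.

**Assumption 3.1 (Noise model order).** It holds that $\min(m_c,m_d)\ge 2m+n_h+n_u$.

## 4 Local Minima

We now review the earlier results that are closest to ours.

### 4.1 ARMA models

Åström and Söderström [10] show that an ARMA model of sufficient order has no false minima. Our Lemmas A.1 and A.2 are versions of their arguments. A related recent result concerns estimation of a Kalman gain [11].

### 4.2 Output error and Box-Jenkins models

Söderström [6] excludes false minima in the two cases mentioned in the introduction. With colored input, output error models ($m_c=m_d=0$) can have false minima [6,12]. Their locations do not depend on the SNR, since the noise only adds a constant to (1).

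Further sufficient conditions, and input designs that enforce them, are given in [8,13,14]. We borrow from this literature the observation that stationary points are excluded where $F^\circ/F$ is positive real. Over-parameterizing the *plant* can also help gradient descent [15], whereas our plant model has the true order.

### 4.3 Equation error models

A high SNR has been used to exclude false minima for ARARX [7], ARMAX [8], and ARARMAX [9] models. In these structures, the loss is quadratic in the plant parameters when the remaining noise filter is fixed. This principle also underlies our result, and we do not claim it as new.

Two obstacles arise for BJ models. First, the principle is false for them if the noise model order is merely correct (Theorem 7.1). Second, a perturbation argument with a fixed noise filter gives a threshold that depends on that filter. We need one threshold for all stable filters of all orders, because the zeros of $C_\theta$ can approach the unit circle as the SNR grows. Our proofs do not use the results of [7–9].

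## 5 Noise Model Over-Parameterization

The first step is to eliminate the noise model. Define
$$\Delta=WW^*+\nu FF^*F^\circ F^{\circ*}. \tag{4}$$

**Lemma 5.1.** Let Assumptions 2.1–2.3 and 3.1 hold. At every candidate minimum, $H=C_\theta/D_\theta$, $V=\sigma_\theta^2$, and
$$\left\langle\frac{PF^\circ W^*}{F\Delta}\right\rangle=0\qquad\text{for all }P\in\mathcal P_{2m}. \tag{5}$$

**Proof.** See Appendix B.

Thus, the relevant function of the plant parameters is $\log\sigma_\theta^2$. For stable $F$, it equals
$$J(\theta):=\langle\log\Phi_u\rangle+\langle\log\Delta\rangle . \tag{6}$$

Before stating the results, we give an intuitive explanation. Without noise, $\nu=0$ and
$$J(\theta)=\langle\log\Phi_u\rangle+2\log\mathcal M(W).$$
The input spectrum, which causes the false minima of output error models, now enters only as an additive constant. Moreover, $W$ is linear in $\theta-\theta_\circ$, so $J$ increases along every ray from $\theta_\circ$.

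This is not a proof. When $W$ has zeros near the unit circle, the noise term dominates (4) at some frequencies even at high SNR. These frequencies can dominate the gradient, especially when $F$ is also small there. We handle this by choosing $P$ in (5) to cancel the zeros of $\Delta$ just inside the unit circle. The mean can then be taken over a smaller circle, on which the noise term is uniformly small. A zero count shows that $\mathcal P_{2m}$ always contains a suitable $P$.

## 6 Asymptotic Properties

Fix $r_0\in(0,1)$ such that $\nu$ has no poles in $r_0\le|z|\le1$, and define
$$\kappa=\max_{r_0\le|z|\le1}|\nu(z)|,\qquad \beta=\frac{1-r_0}{4},\qquad K=\left(\frac{4}{\beta^6r_0^4}\right)^m .$$
Note that $\kappa$ is proportional to $\sigma^2/\lambda$. For the plant, define
$$\mu=\min_{|z|=1}|F^\circ(z)|,\qquad \gamma=\inf_{\theta:\,F\ne F^\circ}\frac{\mathcal M(W)}{\|F-F^\circ\|}.$$
We have $\gamma>0$, since $\mathcal M(W)\ge4^{-m}\|W\|$ and (2) is injective. Our SNR condition is
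$$\kappa<\frac{\gamma^2\mu^2}{4K\|F^\circ\|^4}. \tag{7}$$

**Theorem 6.1.** Let Assumptions 2.1–2.3 and 3.1 hold. Suppose that (7) holds, or that $\nu$ is constant. Then the candidate minima of $V$ in $\mathcal D$ are exactly the global minima, namely the points with $\theta=\theta_\circ$ and $H=H^\circ$.

**Proof.** See Appendix C.

At every other stationary point, the Hessian therefore has a negative eigenvalue. No stability margin is imposed on the models. The threshold does not depend on $m_c$ or $m_d$, so adding further noise parameters never brings false minima back.

Below the threshold, false minima may exist, but their loss is bounded.

**Theorem 6.2.** Let Assumptions 2.1–2.3 and 3.1 hold, and let $\chi=\kappa/\exp\langle\log\nu\rangle$. Then every candidate minimum satisfies
$$V(\theta,\alpha)\le256^mK\chi\,\sigma^2 .$$

**Proof.** See Appendix C.

The factor multiplying the optimal loss $\sigma^2$ depends neither on the SNR nor on the coefficients of the plant.

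Since $\mathcal D$ is open, one may ask whether false minima have only been moved to marginally stable or unstable plant models. Formula (6) defines $J$ for every $\theta\in\mathbb R^{2m}$, and $e^{J(\theta)}$ is the innovation variance of the equation error $Fy_t-Lu_t$. This extension has no false minima either.

**Theorem 6.3.** Let Assumptions 2.1–2.3 and (7) hold. Then $J(\theta)\to\infty$ as $|\theta|\to\infty$, and $\theta_\circ$ is the only local minimizer of $J$ on $\mathbb R^{2m}$.

**Proof.** See Appendix D.

Finally, we return to the sample loss. Since $\alpha$ is not identifiable, we state the result for approximate local solutions.

**Theorem 6.4.** Let the assumptions of Theorem 6.1 hold, and let $\mathcal K\subset\mathcal D$ be compact. Let $(\hat\theta_N,\hat\alpha_N)\in\mathcal K$ be any estimates at which
$$\nabla_\theta V_N=o_p(N^{-1/2}),\qquad\nabla_\alpha V_N=o_p(1),\qquad\nabla^2V_N\succeq-o_p(1)I .$$
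Then $\sqrt N(\hat\theta_N-\theta_\circ)$ converges in distribution to $\mathcal N(0,\sigma^2M_{\rm CR}^{-1})$, where
$$M_{\rm CR}=\left\langle\nabla_\theta G\,(\nabla_\theta G^*)^{\top}\,\Phi_u/|H^\circ|^2\right\rangle\Big|_{\theta=\theta_\circ}.$$

**Proof.** See Appendix E.

This is the covariance of the global PEM estimate with correct orders. For Gaussian noise, it is the Cramér-Rao bound [1].

## 7 Examples

We now show that the order condition and the SNR condition cannot be dropped. The examples are analytical, and use the second order plant
$$G^\circ=\frac{2z-(1+\rho)z^2}{1-z+\rho z^2}, \tag{8}$$
with $\rho<1$ close to one.

**Theorem 7.1.** In each of the following cases, $\rho$ can be chosen so that the statement holds, with Assumptions 2.1–2.3 satisfied.

(a) Let $m_c,m_d\ge0$ and $H^\circ$ be given. There are an input filter of order at most $\max(m_c,m_d)+4$ and a constant $c_0>0$ such that, at all sufficiently high SNRs, $V$ has a local minimum with $\theta\ne\theta_\circ$ and $V\ge c_0\lambda$.

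(b) Let $H^\circ=1$. There is an input filter such that, at all sufficiently low SNRs, $V$ has a false minimum for all orders satisfying Assumption 3.1.

(c) Let $H^\circ=1$. There is a compact set $\mathcal S_0$ of stable plant models with the following property. For every compact set $\mathcal S\supset\mathcal S_0$ of stable plant models, there is an input filter of order at most seven such that, at all sufficiently high SNRs:

- with $m_c=m_d=0$, there is no false minimum in $\mathcal S$;
- with $m_c=0$ and $m_d=4$, there is a false minimum with $\theta\in\mathcal S_0$;
- with $m_c,m_d\ge11$, there is no false minimum in $\mathcal D$.

**Proof.** See Appendix F.

Part (a) includes correctly specified noise models, so both Theorem 6.1 and Theorem 6.2 fail for them. It also shows that Assumption 3.1 is tight up to an additive constant for second order plants with white noise. At high SNR, the orders $m_c=m_d=n_u+4$ suffice for all such systems, while $m_c=m_d=n_u-4$ (for $n_u\ge4$) do not.

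Part (c) shows that the effect of the noise model order is not monotone. On a prescribed compact set of plant models, the concern of [2] can be justified for a moderate over-parameterization, while a larger one removes the problem.

## 8 Conclusion

We have studied how the noise model order affects the local minima of the large-sample PEM loss in open loop, with known plant order and positive rational spectra. The decisive property is that the noise model can describe the residual of every stable plant model, and not only that of the true plant. At high SNR, false minima among the stable models then disappear, with no loss of asymptotic accuracy. A noise model of the correct order does not give this guarantee.

The constant $K$ is exponential in $m$ and has not been optimized, so (7) should not be read as a practical design rule. We have also not proved convergence of any particular search algorithm. Sharp constants, the exact order requirement, and closed loop data remain to be studied.

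## A Auxiliary lemmas

**Lemma A.1.** For any $m_c,m_d\ge0$, every candidate minimum satisfies
$$\left\langle\frac{P}{F^2}(G^\circ-G)^*\frac{\Phi_u}{|H|^2}\right\rangle=0\quad\text{for all }P\in\mathcal P_{2m}, \tag{A.1}$$
$$\left\langle\frac{P}{CD}\,\frac{\Phi_\theta}{|H|^2}\right\rangle=0\quad\text{for all }P\in\mathcal P_{m_c+m_d}. \tag{A.2}$$

**Proof.** Let $(X,Y)$ be $(L,F)$ or $(D,C)$, with degree bounds $(a,b)$, and keep the other pair fixed. The derivative of $V$ with respect to the ratio $X/Y$ is a linear functional $\ell$ that depends on $(X,Y)$ only through the ratio. Both claims say that $\ell(P/Y^2)=0$ for all $P\in\mathcal P_{a+b}$. We may assume $a+b\ge1$.

Write $X=X_1Q$ and $Y=Y_1Q$, with $X_1,Y_1$ coprime and $Q$ monic. Define the *defect* $k=\min(a-\deg X_1,\,b-\deg Y_1)$, with $k=b$ if $X=0$. Then $\deg Q\le k$. The map
$$(\delta X,\delta Y)\mapsto P_1=Y_1\delta X-X_1\delta Y$$
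takes $\mathcal P_a\times\mathcal P_b$ into $\mathcal P_{a+b-k}$. Its kernel is $\{(X_1S,Y_1S):S\in\mathcal P_k\}$, so it is onto.

For $S\in\mathcal P_k$, replace $Q$ by $Q+sS$. This defines a straight line of parameters on which $V$ is constant for small $s$. The Hessian is positive semidefinite, so the direction of this line is in its kernel. Hence, the gradient along the line and its derivative in $s$ both vanish at $s=0$.

Along the line, the derivative of $V$ in the direction $(\delta X,\delta Y)$ is $\ell\big(P_1/(Y_1^2(Q+sS))\big)$. We obtain
$$\ell(P_1Q/Y^2)=0,\qquad\ell(P_1S/Y^2)=0 .$$
Together, $Q$ and $\mathcal P_k$ span all polynomials of degree at most $k$. The products $P_1Q$ and $P_1S$ therefore span $\mathcal P_{a+b}$. ∎

**Lemma A.2.** Let $Q$ and $S$ be real polynomials of degree at most $n$, with $Q$ monic and stable. Let $R$ be rational, without zeros or poles in $|z|\le1$. If $\langle PRS^*/Q^*\rangle=0$ for all $P\in\mathcal P_n$, then $S=S(0)Q$.

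**Proof.** Let $\tilde S=z^nS^*$ and $\tilde Q=z^nQ^*$. The polynomial $\tilde Q$ has degree $n$ and all its zeros in $|z|<1$. Write $R\tilde S/\tilde Q$ as a function analytic in $|z|\le1$ plus $S_1/\tilde Q$, with $\deg S_1<n$. The hypothesis says that $S_1/\tilde Q=O(z^{-n-1})$ at infinity, so $S_1=0$. Thus $\tilde Q$ divides $\tilde S$, and the quotient is constant. ∎

The next lemma is the main tool. It does not require $F$ to be stable.

**Lemma A.3.** Suppose that $\Delta>0$ on the unit circle and that
$$\mathcal M(W)^2>K\kappa\|F^\circ\|^2B^2,\qquad B:=\max(\|F\|,\|F^\circ\|). \tag{A.3}$$
Then there are $r\in[r_0,1)$ and $P\in\mathcal P_{2m}$ such that $W$ and $\Delta$ have no zeros on $|z|=r$, and:

1. $P/\Delta$ is analytic in $r\le|z|\le1$;
2. $P/W$ is analytic in $|z|\le r$;
3. $\max_{|z|=r}|E|<|(P/W)(0)|$, where
$$E=\frac{P\nu F^*(F^\circ)^2F^{\circ*}}{W\Delta}.$$

**Proof.** Let $d=2m-1$ and $\mathcal M=\mathcal M(W)$. Write $W=zW_0$ with $W_0=c\prod_{i=1}^n(z-\zeta_i)$ and $n\le d$. Put $\rho_i=\min(|\zeta_i|,1/|\zeta_i|)$.

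*Choice of $r$.* By Chebyshev's theorem, a polynomial of degree $n\ge1$ with leading coefficient one reaches modulus at least $2\beta^n$ on an interval of length $4\beta$. Hence, there is $r\in[r_0,1)$ with $\prod_i|r-\rho_i|\ge\beta^d$. For $n=0$, any $r$ will do.

Since $1-r\rho_i\ge|r-\rho_i|$, both $|z-\zeta_i|$ and $|1-\zeta_iz|$ are at least $\max(1,|\zeta_i|)\,|r-\rho_i|$ when $|z|=r$. Also, $|z^{-1}-\zeta_i|\ge|1-\zeta_iz|$. Therefore,
$$|W_0|\ge\beta^d\mathcal M,\qquad|W_0^*|\ge\beta^d\mathcal M\qquad\text{on }|z|=r .$$
On this circle, $|F|\le\|F\|$ and $|F^*|\le r_0^{-m}\|F\|$, and likewise for $F^\circ$. By (A.3),
$$|\Delta-WW^*|\le\kappa r_0^{-2m}\|F^\circ\|^2B^2<\tfrac12\beta^{2d}\mathcal M^2\le\tfrac12|WW^*| . \tag{A.4}$$
In particular, $|\Delta|\ge\frac12\beta^{2d}\mathcal M^2$ on $|z|=r$.

*Choice of $P$.* Both $\Delta$ and $WW^*$ are invariant under $z\mapsto1/z$. They are thus analytic in $r\le|z|\le1/r$, and (A.4) holds on both boundary circles.

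Let $k$ be the number of $\zeta_i$ in the annulus $r<|z|<1/r$. Then $WW^*$ has $2k$ zeros there, counted with multiplicity. By Rouché's theorem, so does $\Delta$. No zero of $\Delta$ is on the unit circle, so by symmetry exactly $k$ of them, say $\xi_1,\dots,\xi_k$, lie in $r<|z|<1$. Define
$$P=z\prod_{j=1}^k(z-\xi_j)\prod_{|\zeta_i|<r}(z-\zeta_i).$$
This polynomial is real and has degree at most $1+n\le2m$. It satisfies properties 1 and 2.

*Comparison.* We have
$$|(P/W)(0)|=\frac{\prod_j|\xi_j|}{|c|\prod_{|\zeta_i|>r}|\zeta_i|}\ge\frac{r_0^d}{\mathcal M}.$$
On $|z|=r$, we have $|P/W|\le2^d/(\beta^d\mathcal M)$. Using (A.3) and the definition of $K$,
$$|E|\le\frac{2^d}{\beta^d\mathcal M}\cdot\frac{2\kappa r_0^{-2m}\|F^\circ\|^2B^2}{\beta^{2d}\mathcal M^2}<\frac{4^m}{\beta^{3d}r_0^{2m}K\mathcal M}\le\frac{r_0^d}{\mathcal M}.$$
This is property 3. ∎

**Lemma A.4.** Let (7) hold and $\theta\ne\theta_\circ$. Then either (A.3) holds, or $F$ is stable and the left side of (5) is positive for $P=W$.

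**Proof.** Let $\delta=\|F-F^\circ\|$. If $\delta<\mu$, then $|F/F^\circ-1|<1$ in $|z|\le1$, by the maximum principle. Hence, $F$ is stable and $\operatorname{Re}(F^\circ/F)>0$. For $P=W$, the left side of (5) is $\langle\operatorname{Re}(F^\circ/F)|W|^2/\Delta\rangle>0$.

If $\delta\ge\mu$, then $B\le\|F^\circ\|+\delta\le2\|F^\circ\|\delta/\mu$, because $\mu\le\|F^\circ\|$. By (7),
$$K\kappa\|F^\circ\|^2B^2<\gamma^2\delta^2\le\mathcal M(W)^2 .\qquad∎$$

## B Proof of Lemma 5.1

Let $S=DC_\theta$ and $Q=CD_\theta$. These polynomials are monic and stable. By Assumption 3.1, their degrees are at most $n=m_c+m_d$. By (3), $\Phi_\theta/|H|^2=\sigma_\theta^2SS^*/(QQ^*)$.

Equation (A.2) is thus the hypothesis of Lemma A.2, with $R=S/(QCD)$. It follows that $S=Q$, so $H=C_\theta/D_\theta$ and $V=\sigma_\theta^2$.

On the unit circle, we now have
$$\sigma_\theta^2|H|^2=\Phi_\theta=\frac{\Phi_u\Delta}{|FF^\circ|^2}.$$
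Substituting this and $G^\circ-G=W/(FF^\circ)$ in (A.1) gives (5). ∎

## C Proofs of Theorems 6.1 and 6.2

We first show that (A.3) fails at every candidate minimum, whatever the SNR. Since $F$ is stable, $\Delta>0$ on the unit circle. Suppose that (A.3) holds, and take $r$ and $P$ from Lemma A.3. By (4),
$$\frac{PF^\circ W^*}{F\Delta}=\frac{PF^\circ}{FW}-E .$$
The left side is analytic in $r\le|z|\le1$, so its means over the two boundary circles agree. The first term on the right is analytic in $|z|\le r$, and $F(0)=F^\circ(0)=1$. Therefore,
$$\left\langle\frac{PF^\circ W^*}{F\Delta}\right\rangle=(P/W)(0)-\langle E\rangle_r\ne0,$$
which contradicts (5).

**Theorem 6.1.** Consider a candidate minimum. If (7) holds, both alternatives of Lemma A.4 are excluded, so $\theta=\theta_\circ$.

If $\nu$ is constant, then $\Delta$ is a positive multiple of $QQ^*$ for a monic stable $Q$ of degree at most $2m$. Apply Lemma A.2 to (5), with $S=W$ and $R=F^\circ/(FQ)$. It gives $W=W(0)Q=0$, so again $\theta=\theta_\circ$.

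In both cases, $\Phi_\theta=\Phi_v$, and Lemma 5.1 gives $H=H^\circ$. Conversely, these points attain the lower bound $\sigma^2$. ∎

**Theorem 6.2.** Since $F$ and $F^\circ$ are monic and stable, their norms are at most $2^m$. The failure of (A.3) gives $\mathcal M(W)^2\le16^mK\kappa$. On the unit circle, $|W|=|W/z|\le2^{2m-1}\mathcal M(W)$, so
$$\Delta\le\tfrac14\,256^mK\kappa+16^m\kappa\le256^mK\kappa .$$
By Lemma 5.1 and (6), $V=\sigma^2\exp\langle\log\Delta\rangle/\exp\langle\log\nu\rangle$, and the bound follows. ∎

## D Proof of Theorem 6.3

Keeping only the first term of (4) gives $J\ge\langle\log\Phi_u\rangle+2\log\mathcal M(W)$, which tends to infinity with $|\theta|$. Keeping only the second gives $J\ge\log\sigma^2+2\log\mathcal M(F)\ge J(\theta_\circ)$.

Suppose that $\theta\ne\theta_\circ$ is a local minimizer. Let $k$ be the defect of $(L,F)$, as in the proof of Lemma A.1.

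### D.1 The case $k=0$

Here $L$ and $F$ are coprime and $F^\circ$ is stable, so $F$ and $W$ have no common zero in $|z|\le1$. Hence, $\Delta>0$ on the unit circle, and $J$ is smooth near $\theta$.

For a direction $(\delta L,\delta F)$, let $\delta W=L^\circ\delta F-F^\circ\delta L$ and $P=F\delta L-L\delta F$. Since $k=0$, every $P\in\mathcal P_{2m}$ arises in this way. The directional derivative of $J$ is $2\langle Z\rangle$, where
$$Z=\frac{W^*\delta W+\nu F^\circ F^{\circ*}F^*\delta F}{\Delta}.$$
Using $F\delta W-W\delta F=-F^\circ P$, we obtain
$$FZ=\delta F-\frac{PF^\circ W^*}{\Delta},\qquad WZ=\delta W+WE . \tag{D.1}$$

If the second alternative of Lemma A.4 holds, take $P=W$. Then $\langle\delta F/F\rangle=0$, and (D.1) gives $\langle Z\rangle<0$, a contradiction.

Otherwise, take $r$ and $P$ from Lemma A.3. By (D.1), both $FZ$ and $WZ$ are analytic in $r\le|z|\le1$. As $F$ and $W$ have no common zero there, $Z$ is analytic too.

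Similarly, $\delta W/W$ is analytic in $|z|\le r$, because its products with $W$ and $F$ are $\delta W$ and $\delta F-F^\circ P/W$. Its value at zero is $-(P/W)(0)$. Thus,
$$\langle Z\rangle=\langle Z\rangle_r=-(P/W)(0)+\langle E\rangle_r\ne0,$$
again a contradiction.

### D.2 The case $k\ge1$

Write $(L,F)=Q(L_1,F_1)$ with $L_1,F_1$ coprime and $Q$ monic. Let $W_1$ and $\Delta_1$ correspond to $(L_1,F_1)$. As above, $\Delta_1>0$ on the unit circle. When $Q$ is replaced by any monic $Q'$ of degree at most $k$, $J$ equals a constant plus $2\log\mathcal M(Q')$.

Consider $Q(sz)$ with $s<1$ close to one. If $Q$ had a zero in $|z|<1$, this replacement would strictly decrease $J$. Hence, $Q(sz)$ is stable and gives the same value of $J$. All $Q'$ near $Q(sz)$ then give local minimizers, and $J$ is smooth at these points.

Setting the derivative in the direction $(\delta L,\delta F)=(z,0)$ to zero gives
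$$\langle zh/Q'\rangle=0,\qquad h=F^\circ W_1^*/\Delta_1,$$
for an open set of $Q'$. The left side is real analytic on the connected set of monic stable polynomials of degree at most $k$, so it vanishes on that whole set.

Taking $Q'=1-az$ and expanding in $a$, we obtain $\langle z^ih\rangle=0$ for all $i\ge1$. Since $W_1/F^\circ$ is stable and vanishes at zero,
$$0=\langle hW_1/F^\circ\rangle=\langle|W_1|^2/\Delta_1\rangle .$$
Thus $W=QW_1=0$, which contradicts $\theta\ne\theta_\circ$. ∎

## E Proof of Theorem 6.4

On a compact subset of $\mathcal D$, the impulse responses from $(w,e)$ to the prediction error, and their first two parameter derivatives, have a common exponentially decaying bound. Initial conditions therefore contribute $O_p(1/N)$ uniformly, and we omit them.

Each average of products of lagged $w$ and $e$ deviates from its mean by $O(N^{-1/2})$ in $L^2$, uniformly in the lags. Summing over the lags shows that $V_N$ and its first two derivatives converge to those of $V$, uniformly on compact sets and in probability.

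The norm of $\nabla V$ plus the negative part of the smallest eigenvalue of $\nabla^2V$ is continuous on $\mathcal K$. By Theorem 6.1, it vanishes only where $\theta=\theta_\circ$ and $H=H^\circ$. Hence, the distance from $(\hat\theta_N,\hat\alpha_N)$ to that part of $\mathcal K$ tends to zero in probability.

There, $\nabla^2_\theta V=2M_{\rm CR}$, which is positive definite by Assumptions 2.1 and 2.2. Taylor's formula gives
$$o_p(N^{-1/2})=\nabla_\theta V_N(\theta_\circ,\hat\alpha_N)+(2M_{\rm CR}+o_p(1))(\hat\theta_N-\theta_\circ). \tag{E.1}$$

Let $a_i(\alpha)$ and $b_j(\alpha)$ be the impulse responses of $F_u\nabla_\theta G/H$ and $H^\circ/H$, at $\theta_\circ$. Then
$$\sqrt N\,\nabla_\theta V_N(\theta_\circ,\alpha)=-2\sum_{i,j}a_i(\alpha)b_j(\alpha)\,\frac1{\sqrt N}\sum_{t=1}^Nw_{t-i}e_{t-j}.$$
Each normalized inner sum has second moment $\lambda\sigma^2$. The products $a_i(\hat\alpha_N)b_j(\hat\alpha_N)$ have a summable deterministic bound, and converge in probability to their values for $H=H^\circ$. Replacing them by those values thus causes an error $o_p(1)$.

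What remains is $-2N^{-1/2}\sum_t\psi_te_t$, with $\psi_t=(\nabla_\theta G/H^\circ)u_t$. By the central limit theorem for stationary ergodic martingale differences, it converges in distribution to $\mathcal N(0,4\sigma^2M_{\rm CR})$. The result follows from (E.1). ∎

## F Proof of Theorem 7.1

The idea is to choose the input so that the noise-free prediction error is white at a wrong model.

### F.1 A common construction

Let $\theta^\sharp$ correspond to $L^\sharp=z-\rho z^2$ and $F^\sharp=1+\rho z^2$. For the plant (8),
$$L^\circ F^\sharp-L^\sharp F^\circ=z(1-\rho z^3).$$
The polynomials $L^\circ$ and $F^\circ$ are coprime at $\rho=1$, and hence near it. For $0<\rho<1$, $F^\circ$ is stable.

Choose coprime monic stable polynomials $C^\sharp$ and $D^\sharp$ of exact degrees $m_c$ and $m_d$, with coefficients $\alpha^\sharp$. Let
$$F_u=\frac{C^\sharp F^\sharp F^\circ}{D^\sharp(1-\rho z^3)}.$$
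With $W_0=W/z$, we then have on $\mathcal D$
$$V=\lambda U+\sigma^2\langle|H^\circ/H|^2\rangle,\qquad U=\langle|R|^2\rangle, \tag{F.1}$$
where
$$R=\frac{T\,W_0F^\sharp}{(1-\rho z^3)F},\qquad T=\frac{DC^\sharp}{CD^\sharp}.$$
At $(\theta^\sharp,\alpha^\sharp)$, $R=1$ and $U=1$.

Let $\mathcal B$ be a closed ball centered at the value of $(\theta^\sharp,\alpha^\sharp)$ for $\rho=1$. Take it so small that the following hold on $\mathcal B$, for $\rho$ near one. The polynomials $C$ and $D$ are stable. The zeros of $W_0$ lie in small discs around the three cube roots of unity, and those of $F$ in small discs around $\pm\mathrm i$. These five discs are disjoint. In particular, $W\ne0$ on $\mathcal B$.

Extend $U$ to all of $\mathcal B$, and to $\rho=1$, as the sum of the squared Taylor coefficients of $R$ at zero. This function is lower semicontinuous in $(\rho,\theta,\alpha)$. It is finite exactly when $R$ has no pole in $|z|\le1$.

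Suppose that $\rho=1$ and $U<\infty$. Then $W_0$ must cancel $1-z^3$, so $W_0=g(1-z^3)$ for some $g\ne0$. By injectivity of (2), $\theta-\theta_\circ=g(\theta^\sharp-\theta_\circ)$, which gives
$$F=1-(1-g)z+z^2 .$$
The zeros of $F$ are conjugate and have product one, so they lie on the unit circle. They must be cancelled by $F^\sharp=1+z^2$, whence $g=1$. Then $R=T$, and $U\ge1$, with equality only if $T=1$, that is, $\alpha=\alpha^\sharp$.

Thus $U>1$ on $\partial\mathcal B$ when $\rho=1$. By compactness and lower semicontinuity, there is $c>0$ such that $U>1+c$ on $\partial\mathcal B$ for all $\rho$ close to one. Fix such a $\rho<1$ with $(\theta^\sharp,\alpha^\sharp)\in\mathcal B$, and define
$$\mathcal K_0=\{(\theta,\alpha)\in\mathcal B:U\le1+c\}.$$
This set is compact and does not meet $\partial\mathcal B$. On it, $F$ is stable, since a zero of $F$ in $|z|\le1$ could not be cancelled in $R$. Hence $\mathcal K_0\subset\mathcal D$, where $U$ is continuous, and the points of $\mathcal K_0$ with $U<1+c$ are interior points.

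Consequently, *every continuous function within $c/3$ of $U$ on $\mathcal K_0$ has a local minimum in the interior of $\mathcal K_0$*. Indeed, its minimizer over $\mathcal K_0$ satisfies $U\le1+2c/3$.

### F.2 Part (a)

By (F.1), $V/\lambda\to U$ uniformly on $\mathcal K_0$ as $\lambda/\sigma^2\to\infty$. This gives the local minimum. Since $W\ne0$ on $\mathcal K_0$, we have $\theta\ne\theta_\circ$, and we may take $c_0=\min_{\mathcal K_0}U>0$.

### F.3 Part (b)

Use the construction with $C^\sharp=D^\sharp=1$ and no noise parameters, so that $\mathcal K_0$ is a set of plant models. As $\lambda/\sigma^2\to0$,
$$\frac{\sigma^2}{\lambda}\big(J-\log\sigma^2\big)=\frac{\sigma^2}{\lambda}\left\langle\log\Big(1+\frac{\lambda}{\sigma^2}|R|^2\Big)\right\rangle\to U$$
uniformly on $\mathcal K_0$. At low SNR, $J$ therefore has a local minimizer $\theta'\ne\theta_\circ$.

For any orders satisfying Assumption 3.1, choose $\alpha'$ with $C=C_{\theta'}$ and $D=D_{\theta'}$. Near $(\theta',\alpha')$,
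$$V(\theta,\alpha)\ge e^{J(\theta)}\ge e^{J(\theta')}=V(\theta',\alpha')>\sigma^2,$$
so this point is a false minimum.

### F.4 Part (c)

Repeat the construction with $m_c=0$, $m_d=4$, and $D^\sharp=1+az^4$, treating $a$ as a second parameter. Center $\mathcal B$ at the point corresponding to $\rho=a=1$. Instead of requiring $D$ to be stable, require its zeros to lie in small discs around those of $1+z^4$, disjoint from the previous five. Formula (F.1) defines $V$ for such $D$ as well.

At $\rho=a=1$, finiteness of $U$ forces $D=1+z^4$ and, as before, $\theta=\theta^\sharp$. Thus $U=\infty$ on $\partial\mathcal B$. We can fix $\rho<1$ and $a_1<1$ such that, for all $a\in[a_1,1]$, $U>2$ on $\partial\mathcal B$ and $(\theta^\sharp,\alpha^\sharp)\in\mathcal B$. Let $\mathcal S_0$ be the projection onto $\theta$ of the compact set
$$\{(a,\theta,\alpha)\in[a_1,1]\times\mathcal B:\ U\le2\}.$$
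As before, its elements are stable and different from $\theta_\circ$.

For each $a\in[a_1,1)$, the argument for part (a) gives, at high SNR, a local minimum with $\theta\in\mathcal S_0$. Since $V$ is a convex quadratic in $D$, the polynomial $D$ at this minimum is the fourth order prediction error filter of the positive spectrum $\Phi_\theta$. Such a filter is stable, so the minimum belongs to $\mathcal D$.

Now use the same input with $m_c=m_d=0$. By (A.1), a local minimum satisfies
$$\left\langle\frac{PW^*\Phi_u}{F^2F^*F^{\circ*}}\right\rangle=0\qquad\text{for all }P\in\mathcal P_4 .$$
For fixed $F$, regard the left side as a bilinear form in $(P,W)\in\mathcal P_4\times\mathcal P_4$.

As $a\to1$, the density $(1-a^2)\Phi_u/\lambda$ converges weakly to a sum of positive masses at the four zeros of $1+z^4$. The correspondingly scaled form converges uniformly for $\theta\in\mathcal S$. Its limit is non-degenerate, because $\mathcal P_4$ interpolates any conjugate-symmetric values at these four points uniquely. For $a$ close to one, the form is thus non-degenerate throughout $\mathcal S$, and every local minimum in $\mathcal S$ has $W=0$.

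Finally, $2m+n_h+n_u=4+0+7=11$, so the last claim follows from Theorem 6.1. ∎
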